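# When Does Local Ergodicity Imply Local Stationarity? A Finite Length Criterion, with Estimation in Time-varying Autoregressions with ARCH-errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov chain on $\mathbb R^d$ whose kernel depends continuously on rescaled time, each frozen kernel being ergodic in total variation at no specified rate. We prove that the chain is locally stationary if the curve of frozen stationary densities has finite length in $L^1$. Conversely, every continuous curve of positive densities with infinite length belongs to such a family of kernels whose chain escapes to infinity along a subsequence.

We apply the criterion to time-varying nonlinear autoregressions with ARCH errors, continuous coefficients, volatility bounded below, and a positive, bounded, continuous error density. Under local smoothness, moment and bandwidth conditions, local polynomial estimators of the mean and variance are asymptotically normal. They also attain the usual uniform rate outside a set of times whose measure vanishes in probability. No contraction, drift condition or mixing rate is needed. In this class, Lipschitz dependence of the stationary law on time suffices for consistent estimation, and no weaker modulus of continuity does.

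**Key words.** Locally stationary processes, Ergodicity, Inhomogeneous Markov chains, Nonlinear heteroscedastic models, Nonparametric estimation.

**Subject Classifications:** 60J05, 62G07, 62G08, 62M10.

## 1 INTRODUCTION

For a stationary time series, ergodicity is often the only dependence assumption that is needed. Laïb (2005) showed this for kernel estimators of the mean and volatility of a nonlinear autoregression, a problem studied under mixing conditions by Masry and Tjøstheim (1995) and Härdle and Tsybakov (1997). When the dynamics change slowly, stationarity is usually replaced by local stationarity (Dahlhaus, 1997; Dahlhaus and Subba Rao, 2006). It is natural to ask whether ergodicity keeps its role.

The question is raised by Bourhattas and Laïb (2024) for the time-varying nonlinear autoregression (tvNAR) with ARCH errors of Vogt (2012),
$$X_{i,n}=m(i/n,\mathbf X_{i-1,n})+U(i/n,\mathbf X_{i-1,n})\,\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
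where $\mathbf X_{i-1,n}=(X_{i-1,n},\dots,X_{i-d,n})$. They propose to replace mixing by *local ergodicity*, that is, by ergodicity of the frozen models
$$X_i(u)=m(u,\mathbf X_{i-1}(u))+U(u,\mathbf X_{i-1}(u))\,\epsilon_i,\qquad u\in[0,1]. \tag{1.2}$$
However, they take $m$, $U$ and $1/U$ bounded and the error density positive and continuous. These conditions give a Doeblin minorization uniform in $u$, so their processes are geometrically mixing.

The other local stationarity theorems known to us for such models also impose a quantitative stability that is uniform in $u$. Vogt (2012), Zhang and Wu (2015), Dahlhaus et al. (2019) and Bardet et al. (2022) use contraction. Truquet (2019, 2020), whose Markov framework is closest to ours, uses Dobrushin contraction or geometric drift. Without such conditions, it is not clear that (1.1) resembles (1.2) at all.

We show that the answer depends on the length, in total variation, of the curve of frozen stationary laws $u\mapsto\pi_u$.

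1. For a continuous curve of laws with positive densities, local ergodicity implies local stationarity, whatever the Markov dynamics, **if and only if the curve has finite length** (Theorem 2.2).
2. For model (1.1) with a regular error density, finite length and local smoothness give the classical limit laws for estimators of $m$ and $U^2$. They also give the classical uniform rate outside a vanishing proportion of times (Theorems 4.2 and 4.3).
3. For every modulus of continuity weaker than Lipschitz, there is a smooth Gaussian model $X_{i,n}=m_0(X_{i-1,n})+i/n+\epsilon_i$ whose curve has that modulus and which is not locally stationary. No estimator is consistent both for it and for a smooth perturbation with the same properties (Theorem 4.4).

The telescoping identity behind the sufficiency of finite length is classical for inhomogeneous chains (Isaacson and Madsen, 1976). That half of the criterion is related to the gapless adiabatic theorems of Avron and Elgart (1999) and Avron et al. (2012), which assume a differentiable spectral projection. Kovchegov (2010) treats finite chains, and Huang and Kumagai (2016) give instability examples for walks with time-dependent weights. We know of no earlier converse valid for every curve of infinite length, nor of a result like Theorem 4.4.

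Section 2 states the criterion and the properties of the model. Section 3 defines the estimators, and Section 4 gives the statistical results. The proofs are in Section 5 and two annexes.

## 2 LOCAL STATIONARITY AND PROPERTIES OF THE TVNAR-MODEL

### 2.1 Definitions and the finite length criterion

We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Continuity of measures always refers to this distance. The positive constants $C,c$ may change from line to line.

Let $(Q_u)_{u\in[0,1]}$ be Markov kernels on $\mathbb R^d$ with invariant probabilities $\pi_u$. We call the family **locally ergodic** if, for every $x$,

- $u\mapsto Q_u(x,\cdot)$ is continuous, and
- $\|Q_u^k(x,\cdot)-\pi_u\|\to0$ as $k\to\infty$, for every $u$.

Neither property is required to be uniform. Let $(\mathbf X_i(u))$ be the stationary chain with kernel $Q_u$. The associated array starts from $\mathbf X_{0,n}\sim\pi_0$ and makes its $i$-th step with $Q_{i/n}$. We use the total variation form of the definition of Truquet (2019).

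**Definition 2.1.** The array is *locally stationary* if, for each $k\ge0$, the law $\pi_{u,k}$ of $(\mathbf X_0(u),\dots,\mathbf X_k(u))$ is continuous in $u$ and
$$\max_{0\le i\le n-k}\big\|\mathcal L(\mathbf X_{i,n},\dots,\mathbf X_{i+k,n})-\pi_{i/n,k}\big\|\longrightarrow0 .$$

The **length** of the stationary curve is
$$\ell(\pi)=\sup\Big\{\sum_{l=1}^N\|\pi_{u_l}-\pi_{u_{l-1}}\|:\ N\ge1,\ 0\le u_0<\dots<u_N\le1\Big\}.$$

**Theorem 2.2.**

*(i) If a locally ergodic family has absolutely continuous stationary laws and $\ell(\pi)<\infty$, then its array is locally stationary.*

*(ii) Let $(\pi_u)$ be any continuous curve of laws with positive densities such that $\ell(\pi)=\infty$. Then it is the stationary curve of a locally ergodic family for which*
$$|\mathbf X_{i_k,n_k}|\to\infty\quad\text{in probability}$$
*along some $i_k\le n_k\to\infty$. In particular, the array is not locally stationary. Moreover, each $Q_u$ has a transition density and satisfies $Q_u(x,\cdot)\ge c(u)\pi_u$ for all $x$, with $c(u)>0$.*

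Thus, at infinite length, even a Doeblin condition for every frozen chain does not ensure local stationarity.

### 2.2 Assumptions and properties of the tvNAR-model

**(M)** $m$ and $U$ are continuous on $[0,1]\times\mathbb R^d$, and $\inf U>0$.

**(E)** The $\epsilon_i$ are i.i.d. with mean $0$, variance $1$ and a positive, bounded, continuous density $f_\epsilon$.

**(P1)** For each $u$, the chain $\mathbf X_i(u)$ of (1.2) has an invariant probability $\pi_u$. All rows of (1.1) start from a vector with law $\pi_0$, independent of the errors.

**(P2)** $\ell(\pi)<\infty$.

**Corollary 2.3.** *Under (M), (E), (P1) and (P2), the array (1.1) is locally stationary. The laws $\pi_u$ have a positive density $f(u,x)$, continuous in $(u,x)$.*

Neither $m$ nor $U$ is assumed bounded. Condition (P2) holds if $f$ is continuously differentiable in $u$, as Bourhattas and Laïb (2024) assume, and $\iint|\partial_uf|<\infty$.

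It also holds for an arbitrary ergodic model that reverts to a moving level. Let $d=1$, let $(m_0,U_0)$ satisfy (M) and have a stationary density $f_0$, and put
$$m(u,x)=\mu(u)+m_0(x-\mu(u)),\qquad U(u,x)=U_0(x-\mu(u)). \tag{2.1}$$
If $f_\epsilon$ has bounded variation, so has the location-scale mixture $f_0$. Since $f(u,x)=f_0(x-\mu(u))$, condition (P2) then holds for every continuous $\mu$ of bounded variation, however slowly the model mixes.

When $f$ is not explicit, the following conditions on the frozen models can be used.

**(A1)** $|m(u,x)-m(v,x)|+|U(u,x)-U(v,x)|\le C|u-v|\,U(v,x)$ for all $u,v,x$.

**(A2)** $f_\epsilon$ is locally absolutely continuous and $\int(1+|z|)^3|f_\epsilon'/f_\epsilon|^3f_\epsilon\,dz<\infty$.

**(A3)** $\inf_u\pi_u(B)>0$ for some compact cube $B$, and $\sum_kk^{-1/2}\alpha(k)<\infty$. Here $\alpha(k)$ is the supremum over $u$ of the strong mixing coefficient of $(X_i(u))$ at lag $k$.

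**Proposition 2.4.** *Under (M), (E), (P1) and (A1)–(A3), we have $\|\pi_u-\pi_v\|\le C|u-v|$, so (P2) holds. Moreover, for every bounded Borel function $\phi$,*
$$\max_{j\le n}\Big|\sum_{i=0}^j\{\phi(\mathbf X_{i,n})-\pi_{i/n}\phi\}\Big|=O_P(n^{2/3}). \tag{2.2}$$

## 3 KERNEL ESTIMATION OF THE CONDITIONAL MEAN AND VARIANCE

Put $\xi_i=(i/n,\mathbf X_{i-1,n})$ and $\zeta=(u,x)$. For a function $H$ on $\mathbb R^{d+1}$ and a bandwidth $h$, write $H_i=H((\xi_i-\zeta)/h)$. Kernel sums run over $d+1\le i\le n$.

Let $\mathbf K$ be a kernel on $\mathbb R^{d+1}$ and fix $\beta>0$. Let $\Pi$ be the column of monomials of degree less than $\beta$ in $d+1$ variables. Define
$$f_n(\zeta)=\frac1{nh^{d+1}}\sum_i\mathbf K_i,\qquad M_n(\zeta)=\frac1{nh^{d+1}}\sum_i(\mathbf K\Pi\Pi^\top)_i,\qquad w_i(\zeta)=\frac{\Pi(0)^\top M_n(\zeta)^{-1}(\mathbf K\Pi)_i}{nh^{d+1}},$$
with $w_i=0$ if $M_n$ is singular. As in Härdle and Tsybakov (1997), we use the local polynomial estimators
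$$m_n(\zeta)=\sum_iw_i(\zeta)X_{i,n},\qquad U_n^2(\zeta)=\sum_iw_i(\zeta)\{X_{i,n}-m_n(\zeta)\}^2 .$$
For $\beta\le1$ the weights are those of Nadaraya and Watson.

### 3.1 Notations and Assumptions

Fix a compact set $S\subset\mathbb R^d$. Put $I_h=[h,1-h]$ and $a_n=\{\ln n/(nh^{d+1})\}^{1/2}$.

**(K)** $\mathbf K$ is a Lipschitz probability density supported in $[-1,1]^{d+1}$.

**(S)** $m$ and $U$ are Hölder of order $\beta$ on $[0,1]\times S'$, for some neighborhood $S'$ of $S$.

**(H)** $h\to0$, and there is $s>2$ with $\mathbb E|\epsilon_1|^{2s}<\infty$ and $a_n=O(n^{-1/s})$.

Some conclusions become stronger under the optional assumption

**(R)** (A1)–(A3) hold and $n^{1/3}h\to\infty$.

We call random variables $\Delta_n(u)$ *negligible* if $\sup_{u\in I_h}\mathbb P(|\Delta_n(u)|>\gamma)\to0$ for all $\gamma>0$. We call them *uniformly negligible* if $\sup_{u\in I_h}|\Delta_n(u)|\to0$ in probability.

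Let $M=\int\mathbf K\Pi\Pi^\top$ and $\kappa=\int(\Pi(0)^\top M^{-1}\Pi\,\mathbf K)^2$. The set of times at which the local design is well conditioned is
$$\mathcal T_n=\Big\{u\in I_h:\ \inf_{x\in S}\lambda_{\min}(M_n(u,x))\ge\tfrac12\lambda_{\min}(M)\min_{[0,1]\times S}f\Big\}.$$

**Comments on the hypotheses.** Hölder smoothness is needed only near $S$. Apart from the optional (R), the dependence is restricted only by (P1) and (P2). Even (R) concerns the frozen processes alone, and it allows mixing coefficients that are not summable.

## 4 MAIN RESULTS

In Sections 4.1–4.3 we assume (M), (E), (P1), (P2), (K) and (H).

### 4.1 Convergence of the density estimator

**Proposition 4.1.** *The variables $\sup_{x\in S}|f_n(u,x)-f(u,x)|$ are negligible, and $\sup_{u\in I_h}\mathbb P(u\notin\mathcal T_n)\to0$. In particular, the Lebesgue measure of $\mathcal T_n$ tends to $1$ in probability.*

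*Under (R), these variables are uniformly negligible and $\mathbb P(\mathcal T_n=I_h)\to1$.*

### 4.2 Convergence of the conditional mean estimator

**Theorem 4.2.** *Assume also (S). Then*
$$\sup_{u\in\mathcal T_n,\,x\in S}|m_n(u,x)-m(u,x)|=O_{a.s.}(a_n+h^\beta).$$
*If $nh^{2\beta+d+1}\to0$, then for each $\zeta\in(0,1)\times S$,*
$$\sqrt{nh^{d+1}}\,\{m_n(\zeta)-m(\zeta)\}\Rightarrow\mathcal N\big(0,\ \kappa\,U^2(\zeta)/f(\zeta)\big).$$

### 4.3 Convergence of the volatility estimator

**Theorem 4.3.** *Assume also (S). Then*
$$\sup_{u\in\mathcal T_n,\,x\in S}|U_n^2(u,x)-U^2(u,x)|=O_{a.s.}(a_n+h^\beta).$$
*If $nh^{2\beta+d+1}\to0$, then for each $\zeta\in(0,1)\times S$,*
$$\sqrt{nh^{d+1}}\,\{U_n^2(\zeta)-U^2(\zeta)\}\Rightarrow\mathcal N\big(0,\ \kappa\operatorname{Var}(\epsilon_1^2)\,U^4(\zeta)/f(\zeta)\big).$$

### 4.4 Nonexistence of consistent estimators

A Lipschitz curve has finite length. No weaker modulus suffices, even when the only nonstationarity is a linear trend in the intercept.

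**Theorem 4.4.** *Let $d=1$ and let the errors be standard Gaussian. Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(\delta)/\delta\to\infty$ as $\delta\to0$. There are $C^\infty$ functions $m_0(x)$ and $b(u,x)$, with $0\le m_0(x)\le11|x|$, $0\le b\le1$ and $b(3/4,0)=1$, such that the two models*
$$(m,U)=(m_0(x)+u,\ 1)\qquad\text{and}\qquad(m,U)=(m_0(x)+u+b,\ 1-b/2)$$
*have the following properties.*

*(i) Both satisfy (M), (E), (P1), (A1), (A2) and*
$$\inf_u\pi_u([-1,1])>0,\qquad\alpha(k)=O(k^{-1/2}),\qquad\|\pi_u-\pi_v\|\le C\omega(|u-v|).$$

*(ii) They have the same $\pi_0$. Drive them by the same initial value and errors. Then there is $c>0$ such that, for infinitely many $n$, with probability at least $c$, the two samples coincide and $X_{i,n}\ge n$ for all $n/2\le i\le n$.*

*Consequently, neither array is locally stationary. No estimator of $m(3/4,0)$ or of $U^2(3/4,0)$ is consistent in probability under both models.*

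### Remarks on the main results and discussion

With $h=(\ln n/n)^{1/(2\beta+d+1)}$ and $s>(2\beta+d+1)/\beta$, the rate in Theorems 4.2 and 4.3 is $(\ln n/n)^{\beta/(2\beta+d+1)}$. This is the optimal uniform rate for regression on $d+1$ covariates with independent data (Stone, 1982). The additional nonstationarity terms of Vogt (2012) and Bourhattas and Laïb (2024) do not appear.

Under (R), this rate holds in probability on all of $I_h\times S$. For $2\beta+d\ge2$, this covers $\alpha(k)=O(k^{-1/2}(\ln k)^{-2})$, whereas $\alpha(k)=O(k^{-1/2})$ does not even guarantee a consistent estimator. Without (R) we do not claim uniformity over all of $I_h$, since nothing in the assumptions bounds the excursions by $nh$.

The place where the trend enters matters. By (2.1), a Gaussian model with mean $m_0(x-u)+u$ is locally stationary as soon as $m_0$ is continuous and admits a stationary solution. By Theorem 4.4, the mean $m_0(x)+u$ can fail although every frozen model is ergodic. In that example, an excursion behaves like a bubble that survives only while its inputs appear to rise.

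The two negative results have different scopes. Theorem 2.2(ii) covers every curve of infinite length, but its kernels need not have the form (1.1). Theorem 4.4 stays within (1.1) and covers every weaker modulus. We impose no bound on the derivative of its $m_0$.

## 5 PROOFS

### 5.1 Preliminary results

**Lemma 5.1.** *Let $(Q_u)$ be locally ergodic. The law of the path started from $\mu$ and run with $Q_{u_1},\dots,Q_{u_k}$ is continuous in $(\mu,u_1,\dots,u_k)$. If $\ell(\pi)<\infty$, then $u\mapsto\pi_u$ is continuous and, for every $x$,*
$$e_k(x):=\sup_u\|Q_u^k(x,\cdot)-\pi_u\|\to0 .$$

*Proof.* The first claim follows by induction and dominated convergence.

Let $u_j\to u$ monotonically. Finite length makes $(\pi_{u_j})$ a Cauchy sequence, with some limit $\pi$. We have $\pi Q_{u_j}\to\pi Q_u$ and $\|\pi Q_{u_j}-\pi_{u_j}\|\le\|\pi-\pi_{u_j}\|$. Hence $\pi Q_u=\pi$, and ergodicity gives $\pi=\pi_u$.

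The functions $u\mapsto\|Q_u^k(x,\cdot)-\pi_u\|$ are therefore continuous. They decrease to $0$, so Dini's theorem applies. ∎

For a set $B$ of positive Lebesgue measure, write $\pi_u^B=\pi_u(\cdot\mid B)$. Infinite length can be localized in both space and time.

**Lemma 5.2.** *Let $(\pi_u)$ be as in Theorem 2.2(ii). There are Borel sets $B^{(t)}\downarrow\emptyset$ of positive measure and closed intervals $J^{(t)}\downarrow\{u_*\}$ such that $u\mapsto\pi_u^{B^{(t)}}$ has infinite length on $J^{(t)}$.*

*Proof.* Suppose that $\pi^B$ has infinite length on $J$. Split $B$ into sets $B_1,B_2,B_3$ of equal $\pi_0$-mass. By continuity, $\min_u\pi_u(B_1)>0$.

If both $\pi^{B_1\cup B_2}$ and $\pi^{B_1\cup B_3}$ had finite length on $J$, so would the three curves $\pi_u(\cdot\cap B_j)/\pi_u(B_1)$. The same would then hold for their sum and for its normalization, which is $\pi^B$. Hence one of the two unions has a conditional curve of infinite length on one of the halves of $J$.

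Iterate, starting from $\mathbb R^d$ and $[0,1]$. The $\pi_0$-mass is multiplied by $2/3$ at each step. The intersection of the sets is therefore null, and we remove it. ∎

**Lemma 5.3.** *Let $\mu,\mu'$ be atomless probabilities and $0<s<1$. There are sets $A$ and $A'$ with*
$$\mu(A)=\mu'(A)=s,\qquad\mu(A')=s,\qquad\mu'(A')\le s-\min(s,1-s)\|\mu-\mu'\| .$$

*Proof.* By Lyapunov's theorem (Rudin, 1991, Theorem 5.5), the range of the atomless vector measure $(\mu,\mu')$ is convex. It contains $(0,0)$, $(1,1)$ and a point $(t,t-\|\mu-\mu'\|)$. Take the points with first coordinate $s$ on the sides of this triangle. ∎

### 5.2 Proof of Theorem 2.2 and Corollary 2.3

**Part (i).** Let $f_u$ be a density of $\pi_u$. The sums $\sum_l|f_{l/N!}-f_{(l-1)/N!}|$ increase with $N$ to a function $V$ with $\int V\le2\ell(\pi)$. For every $n$,
$$\sum_{j=1}^n|f_{j/n}-f_{(j-1)/n}|\le V. \tag{5.1}$$
Put $\Delta_j=\pi_{(j-1)/n}-\pi_{j/n}$. Induction on $i$ gives
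$$\mathcal L(\mathbf X_{i,n})-\pi_{i/n}=\sum_{j=1}^i\Delta_jQ_{j/n}\cdots Q_{i/n}.$$
Fix $k$ and set
$$e_{k,n}(x)=\max_{j\le n-k+1}\|\delta_xQ_{j/n}\cdots Q_{(j+k-1)/n}-\pi_{j/n}\| .$$
Lemma 5.1 and uniform continuity on $[0,1]^k$ give $\limsup_ne_{k,n}(x)\le e_k(x)$.

Each $\Delta_j$ has total mass zero, and kernels do not increase total variation. A term with $j\le i-k+1$ therefore has norm at most $\int e_{k,n}\,d|\Delta_j|$. By (5.1),
$$\max_{i\le n}\|\mathcal L(\mathbf X_{i,n})-\pi_{i/n}\|\le\int V e_{k,n}\,dx+k\max_j\|\Delta_j\| .$$
Let $n\to\infty$ and then $k\to\infty$. Dominated convergence shows that the left side tends to $0$.

The path law in Lemma 5.1, started from $\pi_{u_0}$, is uniformly continuous in $(u_0,\dots,u_k)$. This gives Definition 2.1 for all $k$.

**Part (ii).** We use the length of the curve to pump almost all the probability into a set of small stationary mass.

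A *move at time $v$* is given by two finite partitions $(A_j)$, $(A_j')$ of $\mathbb R^d$ with $\pi_v(A_j)=\pi_v(A_j')>0$. It sends $x\in A_j$ to a point drawn from $\pi_v(\cdot\mid A_j')$, and so it preserves $\pi_v$. We denote it by $A_j\to A_j'$.

*Step 1: sets and time intervals.* We argue inductively in $k$. By Dini's theorem, $\sup_u\pi_u(B^{(t)})\to0$. Take $t$ larger than at the previous stage, and so large that $B=B_k=B^{(t)}$ satisfies
$$\sup_u\pi_u(B)\le\tfrac13\min_u\pi_u(|x|>k).$$
Require also that $J^{(t)}$ miss the closed intervals $J_1,\dots,J_{k-1}$ already chosen, none of which contains $u_*$. Put
$$p=\tfrac12\min_u\pi_u(B),\qquad\eta=p/k,$$
and take $N$ with $(1-p)^N\le1/k$.

The curve $\pi^B$ has infinite length on one side of $u_*$ in $J^{(t)}$. Removing the endpoint $u_*$ from a partition lowers its sum by at most $1$. So there is a closed interval $J_k\subset J^{(t)}\setminus\{u_*\}$ on which the length exceeds $N(1/\eta+3)$.

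By continuity, for some large $n_k>n_{k-1}$, the polygon formed by $\pi^B$ at the grid points $i/n_k$ interior to $J_k$ also has length greater than $N(1/\eta+3)$.

*Step 2: pumping.* We assign moves to these grid points in increasing order. Write $v$ for the current point and $v'$ for the next. One *stroke* has three phases.

(a) Use the move $B\to B$, $B^c\to B^c$. By Lemma 5.3, choose $A\subset B$ with $\pi_v^B(A)=\pi_{v'}^B(A)=1-\eta$. A chain that was in $B$ is now in $A$ with probability $1-\eta$.

(b) While $s=\pi_v^B(A)>1/2$, use Lemma 5.3 to choose $A'\subset B$ with
$$\pi_v^B(A')=s,\qquad\pi_{v'}^B(A')\le s-\eta\|\pi_v^B-\pi_{v'}^B\| .$$
This is possible because $s$ never exceeds $1-\eta$. Use the move $A\to A'$, $B\setminus A\to B\setminus A'$, $B^c\to B^c$. Then rename $A'$ as $A$ and pass to the next grid point. All cells keep positive mass, since the $\pi_u$ are equivalent.

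(c) Once $s\le1/2$, use the move $A\to A$, $A^c\to A^c$. A chain in $A$ stays in $B$. A chain outside $B$ enters $B$ with probability at least $\pi_v(B\setminus A)\ge p$.

Each edge of the polygon has length at most $1$. The edges used in (b), except the last, have total length at most $1/(2\eta)$. A stroke thus uses length at most $1/\eta+3$, so $N$ strokes fit into $J_k$.

A stroke changes the probability $q$ of being outside $B$ into at most $(1-p)q+\eta$. After $N$ strokes, whatever the initial law,
$$q\le(1-p)^N+\eta/p\le2/k .$$
At the next grid point $v=i_k/n_k$, use the move that exchanges $B$ with a subset of $\{|x|>k\}\setminus B$ of equal $\pi_v$-mass. The chain is then in $\{|x|>k\}$ with probability at least $1-2/k$.

Every move used in $J_k$ has a departure cell $A_0$ containing $\{|x|\le k\}\setminus B_k$.

*Step 3: a continuous family.* Around each grid point $v$ that carries a move, take a tent function $\theta$ with peak $\theta(v)=1-1/(kn_k)$. Choose the supports disjoint and contained in $J_k$. Outside all supports, put $Q_u(x,\cdot)=\pi_u$.

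On the support belonging to the move $A_j\to A_j'$, put
$$c_j=\theta(u)\min\{\pi_u(A_j),\pi_u(A_j')\},\qquad\varrho_u=\frac{\pi_u-\sum_jc_j\pi_u(\cdot\mid A_j')}{1-\sum_jc_j},$$
$$Q_u(x,\cdot)=\frac{c_j}{\pi_u(A_j)}\,\pi_u(\cdot\mid A_j')+\Big(1-\frac{c_j}{\pi_u(A_j)}\Big)\varrho_u\qquad(x\in A_j).$$
Then $\pi_uQ_u=\pi_u$ and $Q_u(x,\cdot)\ge(1-\theta(u))^2\pi_u$, which gives ergodicity from every point. Continuity at $u\ne u_*$ holds because the $J_k$ accumulate only at $u_*$.

For continuity at $u_*$, fix $x$. For large $k$, it lies in the cell $A_0$ of every move in $J_k$. The kernel is constant on $A_0$, so invariance gives $\pi_u(A_0)Q_u(x,\cdot)\le\pi_u$. Hence, uniformly in $u\in J_k$,
$$\|Q_u(x,\cdot)-\pi_u\|\le\pi_u(B_k)+\pi_u(|y|>k)\longrightarrow0 .$$
Since $Q_{u_*}(x,\cdot)=\pi_{u_*}$, the family is locally ergodic.

At a grid point, $Q_v$ performs the prescribed move with probability $1-1/(kn_k)$. There are at most $n_k$ moves in $J_k$, so $\mathbb P(|\mathbf X_{i_k,n_k}|>k)\ge1-3/k$. As $(\pi_u)$ is tight, the array is not locally stationary. ∎

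**Proof of Corollary 2.3.** Let $q_{\mathbf u}(z,y)$ be the density of $d$ successive steps made with parameters $\mathbf u=(u_1,\dots,u_d)$. Write $q_u$ when they all equal $u$. By (M) and (E), this density is positive, bounded and continuous in $(\mathbf u,z,y)$.

Doob's theorem states that a chain with an invariant probability and mutually equivalent $d$-step transition laws converges to that probability in total variation from every point (Kulik and Scheutzow, 2015). Continuity of $Q_u(x,\cdot)$ follows from Scheffé's lemma, so Theorem 2.2(i) applies. Finally, $f(u,x)=\int q_u(z,x)\pi_u(dz)$ is positive, and it is continuous by Lemma 5.1. ∎

### 5.3 Proof of Proposition 4.1

Let $\mathcal F_i$ be generated by the initial vector and $\epsilon_1,\dots,\epsilon_i$. Below, $H$ is Lipschitz and supported in $[-1,1]^{d+1}$.

**Lemma 5.4.** *Let $g$ have bounded variation and support in $[-1,1]$, and let $\phi$ be bounded and Borel. Then*
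$$\frac1{nh}\sum_ig\Big(\frac{i/n-u}h\Big)\{\phi(\mathbf X_{i-d-1,n})-\pi_u\phi\}$$
*is negligible. Under (R) it is uniformly negligible.*

*Proof.* Replacing each value of $\phi$ by the average of $k$ consecutive values changes the expression by $O(k/(nh))$. By Corollary 2.3, its mean absolute value is then at most $C\sup_v\psi_k(v)+o(1)$, uniformly in $u$, where
$$\psi_k(v)=\mathbb E\Big|k^{-1}\sum_{0\le t<k}\phi(\mathbf X_t(v))-\pi_v\phi\Big| .$$
These functions are continuous and satisfy $\psi_{2k}\le\psi_k$. They tend to $0$ by the ergodic theorem, so Dini's theorem proves the first claim.

Under (R), summation by parts and Proposition 2.4 give the uniform bound $O_P(n^{-1/3}/h)+O(h)$. ∎

**Lemma 5.5.** *Let $b$ be continuous, and let $e_i=\epsilon_i$ or $e_i=\epsilon_i^2-1$. Uniformly on $I_h\times S$,*
$$\frac1{nh^{d+1}}\sum_iH_i\,b(\xi_i)e_i=O_{a.s.}(a_n),\qquad\frac1{nh^{d+1}}\sum_i\{H_i-\mathbb E(H_i\mid\mathcal F_{i-d-1})\}=O_{a.s.}(a_n).$$

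*Proof.* Only $O(nh)$ terms are nonzero. Boundedness of $q_{\mathbf u}$ gives $\mathbb E(|H_i|\mid\mathcal F_{i-d-1})\le Ch^d$.

Put $e_i'=e_i\mathbb I\{|e_i|\le1/a_n\}$. Since $\max_{i\le n}|e_i|=o(n^{1/s})$ a.s., eventually $e_i'=e_i$ for all $i\le n$. Also $|\mathbb Ee_i'|\le Ca_n$. Centering $H_ib(\xi_i)e_i'$ given $\mathcal F_{i-d-1}$ therefore changes the normalized sum by $O(a_n)$.

Along each residue class modulo $d+1$, the centered terms are martingale differences. They are bounded by $L=C/a_n$, and their total conditional variance is at most $W=Cnh^{d+1}$. Freedman's (1975) inequality bounds the probability that their sum exceeds $t$ in absolute value by $2\exp\{-t^2/(2W+2Lt)\}$. For $t=\lambda a_nnh^{d+1}$ and $\lambda\ge1$, this is at most $2n^{-c\lambda}$.

The normalized truncated sums are $Cn^2$-Lipschitz in $\zeta$. A grid of mesh $n^{-3}$, a large $\lambda$ and the Borel–Cantelli lemma give the first bound. The second is proved in the same way, without truncation. ∎

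**Lemma 5.6.** *The variables $\sup_{x\in S}\big|(nh^{d+1})^{-1}\sum_iH_i-f(u,x)\int H\big|$ are negligible. Under (R) they are uniformly negligible.*

*Proof.* By Lemma 5.5, we may replace the normalized sum by
$$\frac1{nh}\sum_i\int H\Big(\frac{i/n-u}h,y\Big)\,q_{\mathbf u_i}(\mathbf X_{i-d-1,n},x+hy)\,dy,\qquad\mathbf u_i=\Big(\frac{i-d}n,\dots,\frac{i-1}n\Big).$$
Given $\gamma>0$, choose a compact set $B$ with $\sup_u\pi_u(B^c)\le\gamma$. By uniform continuity, $B$ has a finite partition into sets $B_l\ni z_l$ such that
$$|q_{\mathbf u}(z,x+hy)-q_u(z_l,x)|\le\gamma\qquad(z\in B_l)$$
for large $n$, all $x\in S$, $y\in[-1,1]^d$, and all $\mathbf u$ with entries within $2h$ of $u$.

Apply Lemma 5.4 to each $\mathbb I_{B_l}$ with $g(t)=\int H(t,y)dy$, and to $\mathbb I_{B^c}$ with $g=\mathbb I_{[-1,1]}$. The sum then differs from $\sum_lq_u(z_l,x)\pi_u(B_l)\int H$ by at most $C\gamma$ plus a term that does not depend on $x$. That term is negligible, and uniformly so under (R). Finally, $\sum_lq_u(z_l,x)\pi_u(B_l)$ is within $C\gamma$ of $f(u,x)$. ∎

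Proposition 4.1 follows by taking for $H$ the kernel $\mathbf K$ and the entries of $\mathbf K\Pi\Pi^\top$. The claim about Lebesgue measure follows from Fubini's theorem. ∎

### 5.4 Proof of Theorems 4.2 and 4.3

On $\mathcal T_n\times S$, the matrices $M_n^{-1}$ are bounded. Lemma 5.5 gives $f_n=O_{a.s.}(1)$ uniformly, so $\sum_i|w_i|=O_{a.s.}(1)$ there. The weights reproduce polynomials of degree less than $\beta$. Taylor's formula, applied to $m$ and to $U^2+(m-m(\zeta))^2$, yields
$$m_n(\zeta)-m(\zeta)=\sum_iw_iU(\xi_i)\epsilon_i+O_{a.s.}(h^\beta),$$
$$\begin{aligned}U_n^2(\zeta)-U^2(\zeta)={}&\sum_iw_iU^2(\xi_i)(\epsilon_i^2-1)+2\sum_iw_i\{m(\xi_i)-m(\zeta)\}U(\xi_i)\epsilon_i\\&-\{m_n(\zeta)-m(\zeta)\}^2+O_{a.s.}(h^\beta).\end{aligned}$$
Lemma 5.5, with $b=U$, $U^2$ and $mU$, gives both uniform rates.

Now fix $\zeta\in(0,1)\times S$. Then $\mathbb P(u\in\mathcal T_n)\to1$ and $M_n(\zeta)\to f(\zeta)M$ in probability. By Lemma 5.6, the conditional covariance of the martingale
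$$(nh^{d+1})^{-1/2}\sum_i(\mathbf K\Pi)_i\,b(\xi_i)e_i$$
converges in probability to $\mathbb Ee_1^2\,b^2(\zeta)f(\zeta)\int\mathbf K^2\Pi\Pi^\top$.

Its coefficients tend to $0$ uniformly, and the $e_i$ are i.i.d. and square integrable. The conditional Lindeberg condition therefore holds. Together with convergence of the covariance, it implies asymptotic normality (Hall and Heyde, 1980, Corollary 3.1).

This gives the stated limit for the first sum in each expansion. The cross term is $o_P((nh^{d+1})^{-1/2})$, since $m(\xi_i)-m(\zeta)\to0$ uniformly on the window. The squared term is $O_P((nh^{d+1})^{-1})$. ∎

## 6 ANNEX A (PROOF OF PROPOSITION 2.4)

We need a stopped likelihood ratio inequality, of the kind studied by Dzhaparidze and Valkeila (1990).

**Lemma 6.1.** *Let $P,P'$ agree on $\mathcal G_0$, and let $dP'/dP=R_t^3$ on $\mathcal G_t$, where $R_t=\prod_{s\le t}(1+Y_s)>0$. Suppose that $E(|Y_s|^3\mid\mathcal G_{s-1})\le\delta_s^3$ for constants $\delta_s$, and put $V_t=\sum_{s\le t}\delta_s^2$. For every bounded stopping time $\sigma$,*
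$$D^3:=E|R_\sigma-1|^3\le C\,E\min(1,V_\sigma^{3/2}),$$
*with $C$ absolute. For bounded $\mathcal G_\sigma$-measurable $\Psi$,*
$$E'|\Psi|\le4E|\Psi|+4D^3\|\Psi\|_\infty,\qquad|E'\Psi-E\Psi|\le C\big(D\|\Psi\|_{L^{3/2}(P)}+D^3\|\Psi\|_\infty\big). \tag{6.1}$$

*Proof.* Fix a small $v_0\le1$. Put $t_0=\sup\{t:V_t\le v_0\}$, $\sigma'=\sigma\wedge t_0$ and $R^*=\max_{t\le\sigma'}|R_t-1|$. The identity $E((1+Y_s)^3\mid\mathcal G_{s-1})=1$ gives $|E(Y_s\mid\mathcal G_{s-1})|\le2\delta_s^2$ for $s\le t_0$.

Split $R_t-1=\sum_{s\le t}R_{s-1}Y_s$, stopped at $\sigma'$, into a martingale $N$ and a compensator. The compensator is bounded by $2(1+R^*)V_{\sigma'}$. The Burkholder–Rosenthal inequality (Hall and Heyde, 1980, Theorem 2.11) gives
$$E\max_t|N_t|^3\le C\Big\{E\langle N\rangle^{3/2}+\sum_sE|N_s-N_{s-1}|^3\Big\}.$$
Together these yield $ER^{*3}\le CE\{(1+R^{*3})V_{\sigma'}^{3/2}\}$. The left side is finite, so for small $v_0$ we get $ER^{*3}\le CEV_{\sigma'}^{3/2}$.

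On $F=\{\sigma>t_0\}$ we have $V_\sigma>v_0$. Optional stopping of $R^3$ gives
$$E(|R_\sigma-1|^3;F)\le E(R_{\sigma'}^3+1;F)\le5P(F)+4ER^{*3}.$$
This proves the bound on $D$. The inequalities (6.1) follow from $R^3\le4+4|R-1|^3$, from $|R^3-1|\le C(|R-1|+|R-1|^3)$, and from Hölder's inequality. ∎

**Regularity of the kernels.** By (A2), the derivatives of $\varsigma^{-1/3}f_\epsilon^{1/3}((\cdot-\mu)/\varsigma)$ in $\mu$ and $\varsigma$ have $L^3$-norm at most $C/\varsigma$. Integrate along a segment, use (A1), and telescope over $d$ steps. This gives
$$\sup_z\big\|q_{\mathbf u}^{1/3}(z,\cdot)-q_v^{1/3}(z,\cdot)\big\|_{L^3}\le C\max_l|u_l-v|. \tag{6.2}$$

**Regeneration.** We use the splitting construction (Nummelin, 1984). Continue the array after time $n$ with $u=1$. Fix a residue $e$ modulo $d$ and put $Z_j=\mathbf X_{e+jd}$. Let $\nu$ be the uniform density on the cube $B$ of (A3), and take $\varepsilon>0$ such that $q_{\mathbf u}(z,y)\ge2\varepsilon\mathbb I_B(z)\nu(y)$.

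Given the path, mark each time $j$ independently with probability $\varepsilon\mathbb I_B(Z_{j-1})\nu(Z_j)/q_{\mathbf u}(Z_{j-1},Z_j)$, where $\mathbf u$ lists the parameters of that step. At a marked time the state has law $\nu$, independently of the past. The marked transition does not depend on $\mathbf u$, and the unmarked one has density at least $q_{\mathbf u}/2$. So (6.2) also holds for the chain with marks.

Let $\tau$ be the length of a cycle between marks, and let $P_u$ be the frozen law started at a mark. Put
$$G(t)=\sup_uP_u(\tau>t),\qquad\rho_n=\sup_uE_u\min(1,\tau^{9/2}n^{-3}).$$

**Lemma 6.2.** *Suppose that $G(t)=O(t^{-3/2})$.*

*(a) With $\delta=|u-v|$, we have $\|\pi_u-\pi_v\|\le C\delta\sum_{0\le t\le\delta^{-2}}(1+t)^{1/2}G(t)$.*

*(b) Let $P'$ be the law of a cycle of the array that starts at rescaled time $v$. For every $t$, (6.1) holds with $P=P_v$, $\sigma=\tau\wedge t$ and $D^3\le C\rho_n$. In particular, $P'(\tau>t)\le4G(t)+C\rho_n$.*

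*Proof.* (a) By Kac's formula, $\pi_u(A)$ is the mean time spent in $A$ during a cycle, divided by $E_u\tau$. Truncating the cycle at $N=\lfloor\delta^{-2}\rfloor$ changes these two means by $O(\delta)$.

Apply Lemma 6.1 to $P_u$ and $P_v$, with $\sigma=\tau\wedge N$ and $\delta_s=C\delta$. Then $D^3\le C\delta^3E_u\sigma^{3/2}$. For $|\Psi|\le\sigma$, (6.1) gives $|E_v\Psi-E_u\Psi|\le C\delta E_u\sigma^{3/2}$, which proves (a).

(b) Here $\delta_s=Cs/n$, so $V_\sigma^{3/2}\le C\tau^{9/2}n^{-3}$. ∎

This proof uses only (6.2) and Kac's formula. It applies equally to the cycles between visits to an atom, as needed in Annex B.

**From mixing to cycle lengths.** Relations of this kind go back to Bolthausen (1982). Let $g_u(k)$ be the stationary probability that $1,\dots,k$ are unmarked, and let $g=\sup_ug_u$.

Given the path, the probabilities of no mark in $[1,k]$ and in $[2k+1,3k]$ depend on observations at least $k$ apart. Hence
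$$g(3k)\le g(k)^2+\alpha(k).$$
Since $g$ decreases and $g(1)\le1-\varepsilon\inf_u\pi_u(B)<1$, this forces $g(k)\to0$. Thus $g(3k)\le g(k)/2+\alpha(k)$ for large $k$, and (A3) gives $\sum_j3^{j/2}g(3^j)<\infty$.

Decomposing at the last mark gives $g_u(k)=\varepsilon\pi_u(B)\sum_{t\ge k}P_u(\tau>t)$, so $kG(2k)\le Cg(k)$. Consequently,
$$\sum_tt^{1/2}G(t)<\infty,\qquad G(t)=o(t^{-3/2}),\qquad\rho_n=o(1/n).$$
Lemma 6.2(a) now gives the Lipschitz bound.

**Proof of (2.2).** It suffices to treat one residue class. Put $T=\lceil n^{2/3}\rceil$. By Lemma 6.2(b), with probability tending to $1$, every cycle starting by time $n$ has length at most $T$. The same holds for the wait before the first mark. Indeed, the law of any fixed number of initial steps converges to the stationary one at $u=0$, and $g(k)\to0$.

For a cycle starting at rescaled time $v$, let $\Psi=\sum_{0\le t<\tau\wedge T}\{\phi(Z_t)-\pi_v\phi\}$, with time counted from its start. Kac's formula gives $|E_v\Psi|\le CT^{-1/2}$. Then (6.1) gives
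$$|E'\Psi|\le C(T^{-1/2}+\rho_n^{1/3}+\rho_nT)\le Cn^{-1/3},\qquad E'\Psi^2\le C(T^{1/2}+\rho_nT^2)\le Cn^{1/3}.$$
There are at most $n+1$ cycles. Center each $\Psi$ given the preceding cycles and apply Doob's maximal inequality. The partial sums of the $\Psi$'s are then uniformly $O_P(n^{2/3})$.

Replacing $\pi_v$ by $\pi_{i/n}$ costs $O(T/n)$ per observation, and the incomplete cycles cost $O(T)$. ∎

## 7 ANNEX B (PROOF OF THEOREM 4.4)

During an excursion, the process will test its inputs $u+\epsilon_i$ for an upward trend on blocks of doubling length. It returns near the origin at the first failure. A slope $1/n$ is visible on blocks longer than $n^{2/3}$, so an excursion of the array that reaches this age may last until time $n$.

**Step 1: the test levels.** Choose an infinite set $\mathcal J\ni0$ of nonnegative even integers, so sparse that
$$\#\{j\in\mathcal J:2^j\le\delta^{-2}\}\le C\omega(\delta)/\delta\qquad(0<\delta\le1).$$
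Put $\theta_j=1/4$ if $\operatorname{dist}(j+1,\mathcal J)>\operatorname{dist}(j,\mathcal J)$, and $\theta_j=1/2$ otherwise. Define $\Gamma=1$ on $(0,1)$ and
$$\Gamma(t)=\prod_{0\le l<j}\theta_l=2^{-3j/2-\operatorname{dist}(j,\mathcal J)/2}\qquad(2^j\le t<2^{j+1}).$$
For $t\ge1$ and $0<\delta\le1$,
$$t^{-2}\le\Gamma(t)\le3t^{-3/2},\qquad\Gamma(t/2)\le4\Gamma(t),\qquad\sum_{1\le t\le\delta^{-2}}t^{1/2}\Gamma(t)\le C\omega(\delta)/\delta. \tag{7.1}$$
The last bound holds because each gap of $\mathcal J$ contributes a bounded amount. Let $\bar\Phi$ be the standard Gaussian tail function, and define $\lambda_j\in[0,1)$ by $\bar\Phi(\lambda_j)=\theta_j$.

**Step 2: the models.** Fix a small $\gamma>0$ and then a large $A$. The constants $C,C_1,C_2$ below do not depend on them. For each *age* $s\ge1$, let
$$z_s=4As^3,\qquad W_s=[z_s-As^2,\ z_s+As^2].$$
These windows are disjoint. *Stage* $j$ consists of the ages $2^j\le s<2^{j+1}$. Put $m^*=0$ outside the windows. For $z_s+y\in W_s$ with $s$ in stage $j$, put
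$$m^*(z_s+y)=\begin{cases}z_{s+1}\,\mathbb I\{y>\lambda_j2^{j/2}\},&s=2^{j+1}-1,\\z_{s+1}-y,&j\ge1,\ s=3\cdot2^{j-1}-1,\\z_{s+1}+y,&\text{otherwise.}\end{cases}$$
Then $0\le m^*(x)\le11|x|$.

Let $\mathcal D$ be an open set containing $0$ and the discontinuities of $m^*$, with $\int_{\mathcal D}(1+|x|)dx\le\gamma/2$. Set $m_0=\chi m^*$, where $\chi$ is smooth, takes values in $[0,1]$, vanishes near the discontinuities and equals $1$ outside $\mathcal D$. Take $b$ as in the theorem, with compact support in $(1/2,1)\times(\mathcal D\cap(-1,1))$.

Both models satisfy (M), (E), (A1) and (A2). Their transition densities are bounded by $1$, and they coincide for $u\le1/2$. The set
$$\mathcal A=\{x\notin\mathcal D:m^*(x)=0\}$$
is an atom: from it, the next value is $u+\epsilon$.

Call a step from $x\notin\mathcal A$ an *accident* if it lands in $\mathcal D$, or if $x\in W_s\setminus\mathcal D$ and $|\epsilon|>As$. For large $A$, Gaussian tails give
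$$E_x(1+|X_1|;\text{accident})\le\gamma\quad(x\notin\mathcal A),\qquad E_x(1+|X_1|;X_1\notin\mathcal A)\le\gamma\quad(x\in\mathcal A), \tag{7.2}$$
as well as $|\mathcal D|+\sum_s\mathbb P(|\epsilon|>As)\le\gamma$.

Without an accident, a point of $W_s\setminus(\mathcal D\cup\mathcal A)$ moves into $W_{s+1}\setminus\mathcal D$, because $As^2+1+As\le A(s+1)^2$.

Suppose that a stage $j\ge1$ is entered from the previous one and crossed without accident. Its final offset $y$ is the sum of the inputs in its second half minus the sum in its first half. This linear form in the inputs has law
$$\mathcal N(0,2^j)\ \text{ in every frozen model},\qquad\mathcal N(4^{j-1}/n,\ 2^j)\ \text{ in row }n. \tag{7.3}$$

**Step 3: the frozen models.** Let $H\ge0$ be the hitting time of $\mathcal A$, and let $\sigma$ be the time of the first accident.

Start from $x\in W_s\setminus\mathcal D$. On $\{H\wedge\sigma\ge t\}$, the chain passes the test of every stage with $2^j>s$ and $2^{j+1}\le t$. These tests use disjoint sets of errors. By (7.3), the probability is at most $\Gamma(t)/\Gamma(2s)\le4|x|\Gamma(t)$. For $x\in\mathcal D$, condition on one step and use the linear growth of $m$. Thus, for all $x$ and $t>0$,
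$$P_x(H\wedge\sigma\ge t)\le C_1(1+|x|)\Gamma(t).$$
Summing (7.2) over the steps up to $H\wedge\sigma$ gives
$$E_x(1+|X_\sigma|;\sigma\le H)\le\gamma E_x(H\wedge\sigma)\le C_2\gamma(1+|x|).$$
Let $\Lambda(t)=\sup_xP_x(H\ge t)/\{(1+|x|)\Gamma(t)\}$. Distinguish whether $H\wedge\sigma\ge t/2$, and otherwise use the strong Markov property at $\sigma$. We obtain
$$\Lambda(t)\le4C_1+4C_2\gamma\,\Lambda(t/2).$$
Since $\Lambda\le1$ on $(0,2)$, it follows that $\Lambda\le C$ for small $\gamma$. By (7.2), the return time $\tau$ to $\mathcal A$ satisfies
$$G(t)=\sup_uP_u(\tau>t)\le C\gamma\,\Gamma(t)\qquad(t\ge1). \tag{7.4}$$
So the mean return time is finite, and Kac's formula defines an invariant law with $\pi_u(\mathcal A)\ge1-C\gamma$. This also gives $\inf_u\pi_u([-1,1])>0$. Lemma 6.2(a) and (7.1) give $\|\pi_u-\pi_v\|\le C\omega(|u-v|)$.

For the mixing rate, start in $\mathcal A$. Let $\mu_k$ be the law of $X_k$, and put $r_k=\mu_k(\mathcal A)$, $r_{-1}=0$. The renewal identity $\sum_{t\le k}r_{k-t}P_u(\tau>t)=1$ shows that $(r_k-r_{k-1})_k$ is the convolution inverse of $(P_u(\tau>k))_k$.

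Convolution is bounded for the norm $\sup_k(1+k)^{3/2}|x_k|$. By (7.4), the latter sequence is within $C\gamma$ of the unit in this norm. A Neumann series therefore gives $|r_k-r_{k-1}|\le C(1+k)^{-3/2}$. Since
$$\mu_k=\sum_{t=1}^kr_{k-t}\,P_u(X_t\in\cdot\,,\tau\ge t),$$
we get $\|\mu_{k+1}-\mu_k\|\le Ck^{-3/2}$, and hence $\|\mu_k-\pi_u\|\le Ck^{-1/2}$. Also $P_{\pi_u}(H\ge k)\le\sum_{t\ge k}G(t)\le Ck^{-1/2}$. Splitting at $H$ gives
$$\alpha(k)\le\sup_u\int\|Q_u^k(x,\cdot)-\pi_u\|\,\pi_u(dx)\le Ck^{-1/2}.$$
This proves (i).

**Step 4: the array.** Consider the first model, with $n=2^{3j_0/2}$ for a large $j_0\in\mathcal J$. By (7.4), $\rho_n\le n^{-3}+C\gamma/n$. Decompose at the last visit to $\mathcal A$ and use Lemma 6.2(b). For small $\gamma$ and all $i\le n$,
$$\mathbb P(X_{i,n}\notin\mathcal A)\le\pi_0(\mathcal A^c)+\sum_{t=1}^n\{4G(t)+C\rho_n\}\le\tfrac12 .$$
For $0\le l\le n/4$, define the disjoint events
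$$F_l=\{X_{l,n}\in\mathcal A,\ \ X_{i,n}\in W_{i-l}\setminus\mathcal A\ \text{ for all }l<i\le n\}.$$
From $\mathcal A$, the next step lands in $W_1\setminus(\mathcal D\cup\mathcal A)$ with probability at least some $c_A>0$. By (7.3), the linear form of stage $j\ge1$ exceeds its threshold with probability
$$p_j=\bar\Phi\big(\lambda_j-2^{3(j-j_0)/2-2}\big)\ge\theta_j\ge\tfrac14 .$$
The conditional probabilities of a first accident in the successive stages are bounded by constants $\varepsilon_j$ with $\sum_j\varepsilon_j\le\gamma\le1/8$. Given success in the earlier stages, stage $j$ therefore succeeds with probability at least $p_j(1-4\varepsilon_j)$. This bound also holds for a stage cut off at time $n$, where no test remains to be passed. Consequently,
$$\mathbb P(F_l)\ge\frac{c_A}4\prod_{j\ge1}p_j\ge\frac{c_A}4\,\Gamma(2^{j_0})\prod_{t\ge0}\bar\Phi\big(1-2^{3t/2-2}\big)\ge\frac cn,$$
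because $\Gamma(2^{j_0})=1/n$ and the last product is positive.

The union of the $F_l$ thus has probability bounded away from zero. On it, $X_{i,n}\ge(n/4)^3\ge n$ for all $n/2\le i\le n$. The path then never meets the support of $b$, so the second model produces the same sample. This proves (ii).

By (ii), the laws of $X_{n,n}$ are not tight, so neither array is locally stationary. Finally, $m(3/4,0)$ differs by $1$ between the two models, and $U^2(3/4,0)$ differs by $3/4$. When the samples coincide, any estimator errs by at least half of this difference under one of the models. ∎
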